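# Online Learning of Optimally Diverse Rankings under Unknown Topic Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search engine that does not know what a query means should return a diverse list. Existing algorithms that learn such lists from clicks either settle for a fraction of the optimal number of clicks, or rely on given topic labels or features. We determine when the optimal list can be learned without this information. In our model, (i) topics are arbitrary, possibly overlapping subsets of the $N$ items, (ii) the topic of each query is hidden and chosen by an adversary, and (iii) neither the topics nor the click-through-rates are known. When the family of topics has VC dimension at most $d$, our algorithm ADR (Audited Diverse Rankings) has regret $\tilde O(\sqrt{N^{d+1}T})$ after $T$ queries, against the best list of $L$ items. We prove a matching lower bound. For i.i.d. queries, we also show that the optimal logarithmic regret scales as $N^{d+1}\log T$. All bounds are up to factors $L^{O(d+1)}$. Consequently, a class of topic structures can be learned with polynomial regret if and only if its VC dimension is bounded.

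## 1 Introduction

Search engines and recommender systems answer a query with a short list of items. Users who issue the same query may want different things, so a good list covers several topics. Without assumptions on the users, choosing this list is a maximum coverage problem, and the classical online algorithms only guarantee a fraction $1-1/e$ of the optimal number of clicks [2, 3, 4]. Magureanu, Proutiere, Isaksson and Zhang [1] removed this loss. They assume that the items are partitioned into known topics, and obtain a regret $O((N-L)\log T)$ against the optimal list. They close by asking whether the assignment of items to topics can also be learned online.

In this paper, we consider this question for arbitrary topic structures. Real topics rarely form a partition: genres are nested, an album suits several moods, and a taste may be a region in an embedding of the catalog. Which of these structures can be learned from clicks alone, and at what cost? We keep the cascading-click model and make the following assumptions.

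**Assumption 1)** Each query has a hidden topic, which is a subset of the items. The topics belong to an unknown family of VC dimension at most $d$, and arrive in an arbitrary order.

**Assumption 2)** Each item has two unknown click-through-rates (CTRs), one for queries whose topic contains it and one for the other queries.

The model of [1] is the case of a known partition (so $d\le1$), i.i.d. topics and zero off-topic CTRs. Our main result is that for $\max\{2,d+1\}\le L\le N/2$ and every $T$, the minimax regret $R^\star(T)$ satisfies
$$
L^{-C(d+1)}\min\Big\{T,\sqrt{N^{d+1}T}\Big\}\ \le\ R^\star(T)\ \le\ L^{C(d+1)}\sqrt{N^{d+1}T\log(NT)},
$$
where $C$ is an absolute constant. The exponent of $N$ thus depends on neither the length of the list nor the number of topics. Moreover, a bound on the VC dimension is necessary: no class of topic families that is closed under relabelling of the items and has unbounded VC dimension admits polynomial regret.

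The upper bound raises three difficulties. (i) The probability that a list gets no click is a polynomial of degree $L$. It can be rewritten with degree $d$ on the topic family, but the classical rewriting only gives an exponential bound on the coefficients, and hence on the estimation error. (ii) The rewritten formula depends on the topics and the CTRs. Both are unknown, and clicks confound them. (iii) Checking a guess of these parameters involves sets of $2d+1$ items, and estimating each such set separately would give the exponent $2d+1$.

ADR runs two learners. A *ranker* proposes a list together with a guess of the parameters, and an *auditor* maintains a second guess. They play a zero-sum game whose payoff is a low-degree polynomial with small coefficients. This payoff equals the true loss as soon as either guess is right.

**Paper organization and contributions.** Section 2 describes the model and resolves (i). Section 3 presents ADR and its regret, and Section 4 proves the lower bounds. Section 5 derives the characterization of learnability and treats several examples. Our results are statistical, and ADR runs in exponential time. Even with known parameters, finding the optimal list is NP-hard for $d=2$, since taking the edges of a graph as topics gives maximum vertex coverage.

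### 1.1 Related Work

**Bandits for Diverse Rankings.** The algorithms of [2, 3, 4] handle arbitrary users, but compete with an approximation of the optimal list. Other works are given a metric on the items [5], topic features [6, 7] or topic labels [1]. With a single topic ($d=0$), we recover cascading bandits [8, 9], whose minimax regret is $\tilde\Theta(\sqrt{NT})$ [10]. From [1] we borrow the observation that shuffling a list costs nothing and yields extra information.

**Bandits with Nonlinear Rewards or Latent Contexts.** The result closest in form to ours is due to Chen, Han and Wang [11]. They obtain the rate $\sqrt{N^dT}$ when the reward is a known polynomial of degree $d$ in a sum of item values, and $\sqrt{N^LT}$ when it is not a low-degree polynomial. In our problem, the degree drops only on an unknown set. Moment matching is used for finitely many i.i.d. latent contexts in [12, 13], and for mixtures of subcubes in [14]. Our lower bounds follow the idea, used in [13, 14], of planting a parity-like correlation. Liu, Wei and Zimmert [15] give a general framework for partly adversarial environments. Their bound involves a decision-estimation coefficient, which has to be evaluated for each problem.

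**Interpolation and Estimation.** It is classical that all functions on a family of VC dimension $d$ have degree at most $d$ [16, 17]. For arbitrary families, quasi-polynomial bounds on the size of such formulas appear in [18, 19]. We need a polynomial bound at degree $d$. Our Lemma 2.2 is in the spirit of the halving argument of [19]. The identity (1) below resembles doubly robust evaluation [20]. Our second estimator combines the least-squares and kernel estimators of [21, 22] with a low-rank argument similar to that of [23].

**Model Novelty.** The decision maker has no labels, features or metric, and never observes the topic of a query. To our knowledge, neither the minimax rate nor a characterization of learnability was known in this setting.

## 2 Preliminaries

### 2.1 Model

The set of items is $\mathcal N=\{1,\dots,N\}$. A topic is a vector $y\in\{0,1\}^N$, and $\mathcal H$ is the family of topics. A set $U$ of items is *shattered* if every pattern in $\{0,1\}^U$ is the restriction $y_U$ of some $y\in\mathcal H$. The VC dimension of $\mathcal H$ is the largest size of a shattered set.

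Item $k$ has an on-topic CTR $\theta_k(1)$ and an off-topic CTR $\theta_k(0)$, both in $[0,1]$. We call $q_k(b)=1-\theta_k(b)$ its *skip probabilities*.

In round $n$, an adversary picks $y(n)\in\mathcal H$, possibly depending on past lists and clicks. The decision maker displays a set $S_n$ of $L$ items in some order. The user scans the list, skips item $k$ independently with probability $z_k(n)=q_k(y_k(n))$, and clicks on the first item she does not skip. Only the position of the click, if any, is observed.

Write $z^A=\prod_{k\in A}z_k$. The probability that no click occurs is $z(n)^{S_n}$, whatever the order. The regret of a policy $\pi$ is
$$
R^\pi(T)=\max_{|S|=L}\ \mathbb E\sum_{n=1}^T\big(z(n)^{S_n}-z(n)^S\big).
$$
The policy knows $N$, $L$, $T$ and an upper bound $d$ on the VC dimension. In Sections 2 and 3 we assume $L\ge\max\{2,d+1\}$. For smaller $L$ there are at most $N^{d+1}$ sets, and Exp3 [24] suffices. The letter $C$ denotes absolute constants.

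### 2.2 Computing the No-Click Probability from Short Lists

All polynomials are multilinear. The *weight* $\|f\|$ of a polynomial is the sum of the absolute values of its coefficients. If the topics are intervals, then on every topic,
$$
\prod_{k\le L}(1-y_k)=1-\sum_{k\le L}y_k+\sum_{k<L}y_ky_{k+1}.
$$
We show that every family of VC dimension $d$ has such a formula, with degree $d$ and weight $L^{O(d+1)}$, for all values of the CTRs.

**Lemma 2.1.** For each $U\subseteq A$ with $|U|=d+1$, let $\rho_U=\prod_{k\in U}(z_k-a_{U,k})$, where $a_{U,k}\in[0,1]$. Every polynomial $f$ in $(z_k)_{k\in A}$ of degree at most $s$ can be written as $f=f_0+\sum_U\rho_Uh_U$, where $\deg f_0\le d$, each $h_U$ has degree at most $s-d-1$ and only involves variables of $A\setminus U$, and
$$
\|f_0\|+\sum_U\|h_U\|\le(4d+4)^s\|f\|.
$$

**Proof.** Let $\lambda=4d+4$. It suffices to treat a monomial $z^V$ with $|V|=s$, by induction on $s$. The case $s\le d$ is trivial. Otherwise, pick $U\subseteq V$ and write
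$$
z^V=\rho_Uz^{V\setminus U}-(\rho_U-z^U)z^{V\setminus U}.
$$
For $j\ge1$, the last product has at most $\binom{d+1}j$ monomials of degree $s-j$, with coefficients in $[-1,1]$. The total weight is thus at most $1+\lambda^s((1+1/\lambda)^{d+1}-1)\le1+0.3\lambda^s\le\lambda^s$. $\square$

A *literal* is $y_k$ or $1-y_k$, and a *conjunction* is a product of literals on distinct variables. Write $\binom m{\le j}=\sum_{i\le j}\binom mi$.

**Lemma 2.2.** Let $Y\subseteq\{0,1\}^m$ with $1\le|Y|\le Z$, and let $\beta\ge2$. A conjunction of $m$ literals agrees on $Y$ with a signed sum of at most $\binom m{\le\log_\beta Z}$ conjunctions, each having at most $\beta\ln Z$ literals.

**Proof.** Let the conjunction be $x_1\cdots x_m$. For a conjunction $B$, let $Y_B$ be the set of points of $Y$ where $B=1$. Before step $j$, we hold a sum of terms $\pm B\,x_j\cdots x_m$, where $B$ only involves the first $j-1$ variables. Initially there is one term, with $B=1$. Step $j$ treats each term as follows.

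- If $x_j=0$ on more than a fraction $1/\beta$ of $Y_B$, replace $B$ by $Bx_j$.
- Otherwise, split the term in two using $Bx_j=B-B(1-x_j)$.

We then delete the terms with $Y_B=\emptyset$. These operations do not change the sum on $Y$.

Adding a literal $x_j$ to $B$ multiplies $|Y_B|$ by at most $1-1/\beta$. Adding a negated literal $1-x_j$ multiplies it by at most $1/\beta\le1-1/\beta$. A final term has $|Y_B|\ge1$, so it has at most $\beta\ln Z$ literals, of which at most $\log_\beta Z$ are negated. The set of its negated literals determines the branch taken at every split, and hence determines the term. $\square$

**Proposition 2.3.** There is an absolute constant $C_0$ such that the following holds. If $m\le L$ and $Y\subseteq\{0,1\}^m$ has VC dimension at most $d$, then every function $Y\to[-1,1]$ is the restriction of a polynomial of degree at most $d$ and weight at most $L^{C_0d}$.

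**Proof.** If $d=0$, then $|Y|\le1$ and a constant works. Let $d\ge1$. We use the Sauer–Shelah lemma, $|Y|\le\binom m{\le d}$, and the bound $\binom m{\le j}\le(ex/j)^j$ for $x\ge\max\{m,j\}$.

For $t\ge1$, let $\omega(t)$ be the smallest number such that, on any family of VC dimension at most $d$, any conjunction of at most $dt$ literals agrees with a polynomial in the same variables of degree at most $d$ and weight at most $\omega(t)$. The function $\omega$ is nondecreasing.

Each set $U$ of size $d+1$ misses some pattern $\sigma_U$, so $\prod_{k\in U}(y_k-(1-\sigma_{U,k}))$ vanishes on the family. A conjunction of $m$ literals has weight at most $2^m$. Lemma 2.1 therefore gives $\omega(t)\le(8d+8)^{dt}$.

Choose an absolute constant $t_0\ge16$ such that $(et)^{1/4}\ln(et)\le\sqrt t$ for all $t\ge t_0$. For $t\ge t_0$, restrict the family to the variables of the conjunction, and apply Lemma 2.2 with $Z=(et)^d$ and $\beta=(et)^{1/4}$. We get at most $(et/4)^{4d}\le t^{4d}$ conjunctions, each with at most $d\sqrt t$ literals. Hence
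$$
\omega(t)\le t^{4d}\,\omega(\sqrt t).
$$
Iterating gives $\omega(t)\le t^{8d}\omega(t_0)\le t^{8d}(8L)^{dt_0}$ for all $t\ge1$.

Finally, the given function is a combination, with coefficients in $[-1,1]$, of at most $(eL)^d$ indicators of points. Each indicator is a conjunction of at most $L$ literals. The total weight is at most $(eL)^d\omega(L)\le L^{C_0d}$. $\square$

We now account for the CTRs. A *hypothesis* $G$ on a set $A$ of items consists of skip probabilities $q_k(0),q_k(1)$ for $k\in A$, and a forbidden pattern $\sigma_U\in\{0,1\}^U$ for each $U\subseteq A$ of size $d+1$. A vector $z$ *fits* $G$ if there is $y\in\{0,1\}^A$ such that $z_k=q_k(y_k)$ for all $k\in A$ and $y_U\ne\sigma_U$ for all $U$. Such a vector also fits the restrictions of $G$ to subsets of $A$, and it is a zero of each *constraint*
$$
\rho^G_U(z)=\prod_{k\in U}\big(z_k-q_k(1-\sigma_{U,k})\big).
$$
By Assumptions 1 and 2, there is a *true hypothesis* $G^\star$ on $\mathcal N$ that every $z(n)$ fits.

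**Proposition 2.4.** Let $W=e(2L)^dL^{C_0d}$. For every hypothesis $G$ on a set $A$ with $|A|\le L$, there is a polynomial $p^G_A$ in $(z_k)_{k\in A}$, of degree at most $d$ and weight at most $W$, such that $p^G_A(z)=z^A$ whenever $z$ fits $G$.

**Proof.** Write $z_k=a_k+\delta_ky_k$, with $a_k=q_k(0)$ and $\delta_k=q_k(1)-q_k(0)$. Let $A_0=\{k\in A:|\delta_k|<1/L\}$ and $A_1=A\setminus A_0$. Then
$$
z^A=\sum_{V\subseteq A_0}a^{A_0\setminus V}\,\delta^V\,y^Vz^{A_1}.
$$
Fix $V$ with $\delta^V\neq0$. The product $y^Vz^{A_1}$ is a function of $y_{V\cup A_1}$ with values in $[0,1]$. The vectors $y$ that avoid the forbidden patterns form a family of VC dimension at most $d$. By Proposition 2.3, the product equals $\sum_Bc_By^B$ on this family, where $B\subseteq V\cup A_1$, $|B|\le d$ and $\sum_B|c_B|\le L^{C_0d}$.

Substitute $y_k=(z_k-a_k)/\delta_k$. As a polynomial in $z$, the term $\delta^Vy^B$ has weight at most
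$$
2^d\,|\delta^V/\delta^B|\le2^dL^{|B\cap A_1|-|V\setminus B|}\le(2L)^dL^{-|V|}.
$$
We conclude using $\sum_VL^{-|V|}\le(1+1/L)^L\le e$. $\square$

We fix one such polynomial for each hypothesis, with $p_\emptyset^G=1$. When $G$ is defined on a larger set, $p^G_A$ refers to its restriction to $A$.

## 3 The ADR Algorithm and its Regret

If $G^\star$ were known, Proposition 2.4 would reduce our problem to estimating monomials of degree at most $d$. We first explain how ADR does without $G^\star$. We then describe the algorithm in full and bound its regret.

### 3.1 ADR Cross-Checking

Let $\Gamma$ be the grid of multiples of $1/(LT^2)$ in $[0,1]$. The algorithm only considers hypotheses with skip probabilities in $\Gamma$. Let $\mathcal G$ be the set of such hypotheses on $\mathcal N$. A *proposal* is a pair $\xi=(S,G)$, where $|S|=L$ and $G$ is such a hypothesis on $S$. Let $\Xi$ be the set of proposals. The ranker chooses from $\Xi$, and the auditor chooses from $\mathcal G$.

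Let $S=\{k_1<\dots<k_L\}$, and write $S_{<j}$, $S_{\le j}$ and $S_{>j}$ for its initial and final segments. For $\xi=(S,G)$ and $G'\in\mathcal G$, define
$$
\Phi_{\xi,G'}=p^G_S+\sum_{j=1}^L\Big(p^G_{S_{<j}}\,z_{k_j}-p^G_{S_{\le j}}\Big)\,p^{G'}_{S_{>j}}.\tag{1}
$$

**Lemma 3.1.** The polynomial $\Phi_{\xi,G'}$ is multilinear, with degree at most $2d+1$ and weight at most $3LW^2$. If $z$ fits $G$ or fits $G'$, then $\Phi_{\xi,G'}(z)=z^S$.

**Proof.** The factors of each product involve disjoint variables, which gives the first claim. If $z$ fits $G$, every bracket vanishes and $p^G_S(z)=z^S$. If $z$ fits $G'$, the $j$-th summand equals $p^G_{S_{\le j-1}}(z)\,z^{S_{>j-1}}-p^G_{S_{\le j}}(z)\,z^{S_{>j}}$. The sum then telescopes to $z^S-p^G_S(z)$. $\square$

The ranker minimizes $\Phi$ and the auditor maximizes it. By choosing $G^\star$, the auditor can force the payoff to be the true loss of the displayed list. By choosing the best list together with $G^\star$, the ranker can force it to be the optimal loss. It therefore suffices that both have small regret. Neither has to identify $G^\star$.

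To estimate the payoff, we divide it by the constraints of the ranker. Let $\Lambda=3LW^2(4L)^{2d+1}=L^{O(d+1)}$. Lemma 2.1 gives
$$
\Phi_{\xi,G'}=\sum_{V\subseteq S,\,|V|\le d}c_{V,\xi}\,z^V+\sum_{U\subseteq S,\,|U|=d+1}\rho_{U,\xi}\,h_{U,\xi},\qquad\sum_V|c_{V,\xi}|+\sum_U\|h_{U,\xi}\|\le\Lambda.\tag{2}
$$
Here $\rho_{U,\xi}=\rho_U^G$, and $h_{U,\xi}$ has degree at most $d$ in the variables of $S\setminus U$. Both $c$ and $h$ depend on $G'$, which we leave implicit. We set $\rho_{U,\xi}=h_{U,\xi}=0$ when $U\not\subseteq S$.

The second sum in (2) has degree up to $2d+1$. However, a true constraint vanishes whatever it is multiplied by. So we may test the constraint of one proposal using the multiplier $h$ of another. For each $U$, the constraints of all proposals lie in a space of dimension $2^{d+1}$. Only $O(N^{d+1})$ directions remain to be explored.

### 3.2 Detailed Implementation

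In round $n$, ADR draws $\xi_n\sim P_n$ and $G_n\sim Q_n$ independently. It displays the set $S_n$ of $\xi_n$ in uniformly random order. Below, (2) is taken with $G'=G_n$.

**Estimating monomials.** For $V\subseteq S_n$ with $|V|\le2d+1$, let
$$
\hat z_n^V=\binom L{|V|}\,\mathbf 1[\text{the first }|V|\text{ slots contain }V\text{ and receive no click}].
$$
Then $0\le\hat z^V_n\le\Lambda$, and the mean of $\hat z^V_n$ over the order and the click is $z(n)^V$. For a polynomial $f$ of degree at most $2d+1$ in the variables of $S_n$, let $\langle f\rangle_n$ be obtained by replacing each monomial $z^V$ by $\hat z^V_n$. It is an unbiased estimate of $f(z(n))$, and $|\langle f\rangle_n|\le\Lambda\|f\|$.

**Type-1 estimator.** Let $w_V$ be the probability under $P_n$ that the proposed set contains $V$. For $\xi=(S,G)$, define
$$
\ell^1_n(\xi)=\sum_{V\subseteq S,\,|V|\le d}\Big(\frac{\mathbf 1[V\subseteq S_n]}{w_V}\big(c_{V,\xi}\,\hat z^V_n+\Lambda|c_{V,\xi}|\big)-\Lambda|c_{V,\xi}|\Big).
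$$
The shift by $\Lambda|c_{V,\xi}|$ makes the importance-weighted terms nonnegative.

**Type-2 estimator.** Let $\alpha_U(\xi)\in\mathbb R^{2^{d+1}}$ be the coefficient vector of $\rho_{U,\xi}$. With $^+$ denoting the pseudo-inverse, define
$$
\Sigma_U=\sum_\xi P_n(\xi)\,\alpha_U(\xi)\alpha_U(\xi)^\top,\qquad\kappa_U(\xi,\xi')=\alpha_U(\xi)^\top\Sigma_U^+\,\alpha_U(\xi').
$$
For a threshold $K$, let $\bar\kappa_U=\kappa_U\mathbf 1[|\kappa_U|\le K]$ and
$$
\ell^2_n(\xi)=\sum_{U\subseteq S_n,\,|U|=d+1}\bar\kappa_U(\xi,\xi_n)\,\big\langle\rho_{U,\xi}\,h_{U,\xi_n}\big\rangle_n.
$$
This is well defined, because $\rho_{U,\xi}h_{U,\xi_n}$ is multilinear of degree at most $2d+1$ in the variables of $S_n$.

> **Algorithm 1: ADR (Audited Diverse Rankings)**
>
> Set $D=N^{d+1}$, $K=\sqrt{DT/\ln|\Xi|}$, $\eta=1/(2K\Lambda^3)$ and $\eta'=\Lambda^{-2}\sqrt{\ln|\mathcal G|/T}$. Let $P_1$ and $Q_1$ be uniform. For $n=1,\dots,T$:
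>
> 1. Draw $\xi_n\sim P_n$ and $G_n\sim Q_n$. Display $S_n$ in random order and observe the click.
> 2. Update the ranker: $P_{n+1}(\xi)\propto P_n(\xi)\exp\big(-\eta(\ell^1_n(\xi)+\ell^2_n(\xi))\big)$.
> 3. Update the auditor: $Q_{n+1}(G')\propto Q_n(G')\exp\big(\eta'\langle\Phi_{\xi_n,G'}\rangle_n\big)$.

### 3.3 Regret under ADR

**Theorem 3.2.** For every family of VC dimension at most $d$, all CTRs and every adversary,
$$
R^{\rm ADR}(T)\le L^{C(d+1)}\sqrt{N^{d+1}T\log(NT)}.
$$
The same bound holds when the proposals and the comparator are restricted to any nonempty collection of sets of size $L$.

*Sketch of proof.* The auditor obtains an estimate of the payoff of every hypothesis, so its regret is governed by $\ln|\mathcal G|=O(N^{d+1}\log(NT))$. The ranker's estimator is biased for most proposals. However, it is unbiased for the true proposal and, up to truncation, on average under $P_n$. This is all that exponential weights require. The second moment of the estimator is $L^{O(d+1)}N^{d+1}$, while $\ln|\Xi|$ is only logarithmic in $N$. Lemma 3.1 then bounds the regret by the sum of the regrets of the two learners. The full proof is in Appendix A.

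For i.i.d. topics, the *gap* of a set is its expected no-click probability minus that of the best set. Appendix B deduces the following from Theorem 3.2.

**Corollary 3.3.** Let $N>L$ and $T\ge4$. There is a policy such that, for i.i.d. topics with a unique optimal set and smallest positive gap $\Delta$ (unknown to the policy),
$$
R^\pi(T)\le L^{C(d+1)}\,\frac{N^{d+1}\log N\,\log(2/\Delta)}{\Delta}\,\log T.
$$

## 4 Regret Lower Bound

We now show that the exponent $d+1$ is optimal in both results. Say that a family is *$r$-odd* if its restriction to some set of $r$ items contains every pattern with an odd number of ones. A family of VC dimension at least $r$ is $r$-odd. A policy is *uniformly good* on a class of instances if its regret on each of them is $o(T^a)$ for all $a>0$.

**Theorem 4.1.** Let $L\ge2$ and $1\le r\le L\le N/2$. For every policy $\pi$ and every $T$, there is an instance with i.i.d. topics on which
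$$
R^\pi(T)\ge\frac{1}{32(2L)^r}\min\Big\{T,\sqrt{N^rT}\Big\}.\tag{3}
$$
This instance can be chosen in either of the following classes:

**(a)** the instances with VC dimension at most $r-1$ and zero off-topic CTRs;

**(b)** the instances whose family is a relabelling of any given $r$-odd family on $N$ items.

Moreover, there are single-topic instances with a unique optimal set and arbitrarily small $\Delta$, on which every policy that is uniformly good on the i.i.d. instances of class (a) satisfies
$$
\liminf_{T\to\infty}\frac{R^\pi(T)}{\ln T}\ge\frac{(N/2L)^r}{256\,Lr^2\Delta}.\tag{4}
$$

Taking $r=d+1$ in (a) gives the lower bound announced in the introduction.

### 4.1 Proof of Theorem 4.1

Let $\theta=1/(2L)$ and $q=1-\theta$, so that $q^L\ge1/2$. Consider a *base instance* with the single topic $\mathcal N$ and skip probabilities $b_k$. Let $U$ be a set of $r$ items with $b_k=q$, and let $0<\epsilon\le\theta^r$. We construct a *planted instance* in which
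$$
\mathbb E\,z^A=b^A\big(1-\epsilon\,\mathbf 1[U\subseteq A]\big)\qquad\text{for all }A\subseteq\mathcal N.\tag{5}
$$
In both constructions, an item $k\notin U$ has skip probability $b_k$ under every topic, so it suffices to check (5) for $A\subseteq U$.

*Class (a).* The items outside $U$ belong to every topic. For $s\in(0,1/2]$, give the pattern $y\in\{0,1\}^U$ the probability
$$
(1-s)^{|y|}s^{r-|y|}-(-1)^{|y|}s^r,
$$
where $|y|$ is its number of ones. These numbers are nonnegative and sum to one. The zero pattern has probability zero, so the topics that occur have VC dimension at most $r-1$.

The items of $U$ have on-topic CTR $\theta/(1-s)$. The first part of the law contributes $q^{|A|}$ to $\mathbb Ez^A$. The second contributes $0$ if $A\subsetneq U$, and $-(s\theta/(1-s))^r$ if $A=U$. We obtain (5) by choosing $s/(1-s)=q\epsilon^{1/r}/\theta$, which is at most $1$.

*Class (b).* Relabel the family so that every odd pattern occurs on $U$. Pick one topic for each odd pattern, and draw uniformly among these topics. The items outside $U$ have equal on-topic and off-topic CTRs. The items of $U$ have CTR $\theta+\gamma$ on topic and $\theta-\gamma$ off topic, where $\gamma=q\epsilon^{1/r}\le\theta$. Then $z_k=q+\gamma(-1)^{y_k}$ for $k\in U$. Any $r-1$ of the signs $(-1)^{y_k}$ are independent and uniform, and the product of all $r$ signs is $-1$. This gives (5).

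*Information per round.* The law of the feedback is determined by the values $\mathbb Ez^A$ on the prefixes $A$ of the list. So the two instances give the same feedback unless $U\subseteq S_n$.

If $U\subseteq S_n$, let $w$ be the probability that the user reaches the last item of $U$. Planting leaves the earlier outcomes unchanged. It raises the probability of a click on that item from $w\theta$ to $w(\theta+q\epsilon)$, and multiplies the probabilities of all later outcomes by $1-\epsilon$. The KL divergence of the base law from the planted law is at most their $\chi^2$ divergence, which is at most
$$
\frac{\epsilon^2}\theta+\frac{\epsilon^2}{1-\epsilon}\le4L\epsilon^2.
$$
Let $T_U$ be the number of rounds with $U\subseteq S_n$. Let $\mathbb P_0$ and $\mathbb P_U$ be the laws of the history in the base and planted instances. The chain rule gives
$$
\mathrm{KL}(\mathbb P_0,\mathbb P_U)\le4L\epsilon^2\,\mathbb E_0T_U.\tag{6}
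$$

*Proof of (3).* Take $b_k=q$ for all $k$, and let $\lambda=(L/N)^r\le1/2$. A list contains a fraction at most $\lambda$ of the sets of size $r$, so $\mathbb E_0T_U\le\lambda T$ for some $U$. Choose $\epsilon=\min\{\theta^r,(32L\lambda T)^{-1/2}\}$. By (6) and Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_U$ are within total variation $1/4$. Hence $\mathbb E_UT_U\le3T/4$. In the planted instance, each round with $U\not\subseteq S_n$ costs $q^L\epsilon\ge\epsilon/2$. The regret is thus at least $\epsilon T/8$, which implies (3).

*Proof of (4).* Let $0<\delta\le\theta^r/(2r)$. Take $b_k=q(1-\delta)$ for $k\le L$, and $b_k=q$ otherwise. The optimal set is $\{1,\dots,L\}$, and $\Delta=q^L(1-\delta)^{L-1}\delta\in[\delta/4,\delta]$.

Plant a set $U\subseteq\{L+1,\dots,N\}$ with $\epsilon=2r\delta$. Since $1-\epsilon<(1-\delta)^r$, every optimal set of the planted instance contains $U$. For a uniformly good policy, both $x=\mathbb E_0T_U/T$ and $1-x'=1-\mathbb E_UT_U/T$ are therefore $o(T^{a-1})$ for all $a>0$. By data processing (see [25]), $\mathrm{KL}(\mathbb P_0,\mathbb P_U)$ is at least the divergence between Bernoulli laws of means $x$ and $x'$. The latter is at least $(1-x)\ln\frac1{1-x'}-\ln2$. With (6), we get
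$$
\liminf_{T\to\infty}\frac{\mathbb E_0T_U}{\ln T}\ge\frac1{16Lr^2\delta^2}\ge\frac1{256Lr^2\Delta^2}.
$$
There are $\binom{N-L}r$ such sets $U$. A list contains at most $\binom Lr$ of them, and costs at least $\Delta$ if it contains one. Since $\binom{N-L}r/\binom Lr\ge(N/2L)^r$, we obtain (4). $\square$

## 5 Learnable Topic Structures

### 5.1 Characterization

Take any family of VC dimension $d\ge1$, and reveal it to the decision maker up to the names of the items. By Theorems 3.2 and 4.1(b), the exponent of $N$ under the square root lies between $d$ and $d+1$. It equals $d+1$ if the family is $(d+1)$-odd. This leads to the following dichotomy.

**Theorem 5.1.** Let $\mathfrak C$ be a class of topic families, on catalogs of any size, that is closed under relabelling of the items. The following are equivalent.

1. There are constants $a,c>0$ such that for all $N$, $L$ and $T$, some policy has regret at most $N^aT^{1-c}$ on every $N$-item instance whose family is in $\mathfrak C$.
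2. The VC dimension is bounded on $\mathfrak C$.

The equivalence holds both for i.i.d. topics and for adversarial topics.

**Proof.** Statement 2 implies statement 1 by Theorem 3.2 (or by Exp3 for small $L$). Suppose that the VC dimension is unbounded, and fix an integer $r>\max\{1,a/c\}$. Then $\mathfrak C$ contains $r$-odd families on arbitrarily large catalogs. For $L=r$ and $T=N^r$, Theorem 4.1(b) gives a regret of at least $T/(32(2r)^r)$. This exceeds $N^aT^{1-c}=N^{a-rc}\,T$ for large $N$. $\square$

### 5.2 Examples

The table gives the minimax regret for several structures, up to logarithms and powers of $L$. It applies when $\max\{2,d+1\}\le L\le N/2$ and $T\ge N^{d+1}$.

| Unknown structure | $d$ | Minimax regret |
|---|---|---|
| A partition | $1$ | $N\sqrt T$ |
| A taxonomy (topics are nested or disjoint) | $2$ | $\sqrt{N^3T}$ |
| Intervals of an ordering of the items | $2$ | $\sqrt{N^3T}$ |
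| $M$ arbitrary overlapping topics | $\lfloor\log_2M\rfloor$ | $\sqrt{N^{\lfloor\log_2M\rfloor+1}\,T}$ |
| Halfspaces in an embedding of the items in $\mathbb R^k$ | $k+1$ | between $\sqrt{N^{k+1}T}$ and $\sqrt{N^{k+2}T}$ |

For the lower bounds, two disjoint nonempty topics form a $2$-odd family. The topics $\{1\},\{2\},\{3\},\{1,2,3\}$ form a $3$-odd taxonomy of intervals. In general, $2^{r-1}$ topics suffice for an $r$-odd family. These lower bounds use off-topic clicks, so they do not rule out a smaller exponent for a specific structure when the off-topic CTRs are zero.

## 6 Conclusion

We studied how to learn optimally diverse rankings when nothing is known about the topics except a bound $d$ on their VC dimension. The minimax regret is $\sqrt{N^{d+1}T}$ up to logarithms and factors $L^{O(d+1)}$, for both stochastic and adversarial queries. Bounded VC dimension is exactly the condition under which an unknown topic structure can be learned with polynomial regret. It remains open to find the exact dependence on $L$, to adapt to an unknown $d$, and to obtain polynomial-time algorithms for structures whose offline problem is tractable.

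## Appendix A: Proof of Theorem 3.2

We use the standard guarantee of exponential weights (see [24]). On a finite set $I$, with a uniform start, rate $\eta$ and losses $\ell_n\ge-1/\eta$, every $i^\star\in I$ satisfies
$$
\sum_n\sum_iP_n(i)\ell_n(i)-\sum_n\ell_n(i^\star)\le\frac{\ln|I|}\eta+\eta\sum_n\sum_iP_n(i)\ell_n(i)^2.\tag{7}
$$
Counting grid values and forbidden patterns gives
$$
\ln|\mathcal G|\le2N\ln|\Gamma|+N^{d+1},\qquad\ln|\Xi|\le L\ln N+2L\ln|\Gamma|+L^{d+1},\tag{8}
$$
where $\ln|\Gamma|=O(\log(NT))$. If $T<\ln|\mathcal G|+\ln|\Xi|$, the regret is at most $T\le\sqrt{T(\ln|\mathcal G|+\ln|\Xi|)}$, and the theorem follows from (8). We may thus assume $K\ge1$ and $\eta'\Lambda^2\le1$.

**(i) Rounding.** Move each true skip probability to a nearest point of $\Gamma$. Couple the original and rounded instances, using the same adversary and the same internal randomness. The histories coincide except with probability at most $LT/(LT^2)=1/T$. When they coincide, the sums defining the regret differ by at most $2/T$. Otherwise, they differ by at most $2T$. So rounding changes the regret by at most $4$, and we may assume $G^\star\in\mathcal G$.

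Fix a comparator $S^\star$, and let $\xi^\star$ consist of $S^\star$ and the restriction of $G^\star$. Let $\ell_n=\ell^1_n+\ell^2_n$. Let $\mathbb E_n$ denote expectation given the past, $y(n)$ and $G_n$. Under this conditioning, $\xi_n$ has law $P_n$. In steps (ii) to (v), we fix $n$ and write $z=z(n)$ and $P=P_n$.

**(ii) The kernel.** Since $P$ has full support, each $\alpha_U(\xi')$ lies in the range of $\Sigma_U$. Hence $\Sigma_U\Sigma_U^+\alpha_U(\xi')=\alpha_U(\xi')$, that is,
$$
\sum_\xi P(\xi)\,\kappa_U(\xi,\xi')\,\rho_{U,\xi}=\rho_{U,\xi'}.\tag{9}
$$
Moreover,
$$
\sum_U\sum_{\xi,\xi'}P(\xi)P(\xi')\,\kappa_U(\xi,\xi')^2=\sum_U\operatorname{tr}\big((\Sigma_U^+\Sigma_U)^2\big)\le2^{d+1}\binom N{d+1}\le2D.\tag{10}
$$

**(iii) Mean of $\ell_n(\xi^\star)$.** For every $\xi$, the unbiasedness of $\hat z_n^V$ gives
$$
\mathbb E_n\ell_n(\xi)=\sum_Vc_{V,\xi}z^V+\sum_U\sum_{\xi'}P(\xi')\,\bar\kappa_U(\xi,\xi')\,\rho_{U,\xi}(z)\,h_{U,\xi'}(z).\tag{11}
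$$
The vector $z$ fits $G^\star$, so $\rho_{U,\xi^\star}(z)=0$ for all $U$. By (2) and Lemma 3.1,
$$
\mathbb E_n\ell_n(\xi^\star)=\Phi_{\xi^\star,G_n}(z)=z^{S^\star}.\tag{12}
$$

**(iv) Mean of $\ell_n$ under $P$.** Average (11) over $\xi\sim P$. If $\bar\kappa_U$ were replaced by $\kappa_U$, then by (9) and (2) the result would be $\mathbb E_n\Phi_{\xi_n,G_n}(z)$. To bound the effect of truncation, note that $|\kappa_U-\bar\kappa_U|\le\kappa_U^2/K$, $|\rho_{U,\xi}(z)|\le1$ and $|h_{U,\xi'}(z)|\le\Lambda$. By (10),
$$
\mathbb E_n\sum_\xi P(\xi)\ell_n(\xi)\ge\mathbb E_n\Phi_{\xi_n,G_n}(z)-\frac{2\Lambda D}K.\tag{13}
$$

**(v) Range and second moment.** For $\xi=(S,G)$ and $|V|\le d$, let $u_V(\xi)=\mathbf 1[V\subseteq S\cap S_n]/w_V$, with $0/0=0$. Then $u_\emptyset=1$ and $\mathbb E_n\sum_\xi P(\xi)u_V(\xi)^2\le1$. By (2),
$$
-\Lambda^2\le\ell^1_n(\xi)\le2\Lambda^2\max_Vu_V(\xi),\qquad\text{so}\qquad\ell^1_n(\xi)^2\le4\Lambda^4\sum_Vu_V(\xi)^2.
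$$
There are at most $D$ sets $V$ of size at most $d$.

Next, $\|\rho_{U,\xi}\|\le2^{d+1}\le\Lambda$, so $|\langle\rho_{U,\xi}h_{U,\xi_n}\rangle_n|\le\Lambda^2\|h_{U,\xi_n}\|$. By (2),
$$
|\ell^2_n(\xi)|\le\Lambda^3\max_U|\bar\kappa_U(\xi,\xi_n)|\le K\Lambda^3.
$$
It follows that $\ell_n\ge-2K\Lambda^3=-1/\eta$. Using (10), we also get
$$
\mathbb E_n\sum_\xi P(\xi)\ell_n(\xi)^2\le8\Lambda^4D+4\Lambda^6D\le12\Lambda^6D.\tag{14}
$$

**(vi) The ranker.** Apply (7) with $i^\star=\xi^\star$, take expectations, and use (12), (13) and (14):
$$
\mathbb E\sum_n\Big(\Phi_{\xi_n,G_n}(z(n))-z(n)^{S^\star}\Big)\le\frac{\ln|\Xi|}\eta+12\eta\Lambda^6DT+\frac{2\Lambda DT}K\le10\Lambda^3\sqrt{DT\ln|\Xi|}.\tag{15}
$$

**(vii) The auditor.** The gains $g_n(G')=\langle\Phi_{\xi_n,G'}\rangle_n$ satisfy $|g_n|\le\Lambda^2$. By Lemma 3.1, $\mathbb Eg_n(G^\star)=\mathbb E\,z(n)^{S_n}$. Given the past, $G_n$ has law $Q_n$ and is independent of $\xi_n$ and $y(n)$. Hence $\mathbb E\sum_{G'}Q_n(G')g_n(G')=\mathbb E\,\Phi_{\xi_n,G_n}(z(n))$. Applying (7) to the losses $-g_n$ yields
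$$
\mathbb E\sum_n\Big(z(n)^{S_n}-\Phi_{\xi_n,G_n}(z(n))\Big)\le\frac{\ln|\mathcal G|}{\eta'}+\eta'\Lambda^4T=2\Lambda^2\sqrt{T\ln|\mathcal G|}.\tag{16}
$$

Adding (15), (16) and the rounding error, we obtain
$$
R^{\rm ADR}(T)\le10\Lambda^3\sqrt{DT\ln|\Xi|}+2\Lambda^2\sqrt{T\ln|\mathcal G|}+4.
$$
The theorem follows from (8) and $\Lambda=L^{O(d+1)}$. No step required that all sets of size $L$ be available, so the restricted version holds too. $\square$

## Appendix B: Proof of Corollary 3.3

Let $S^\star$ be the optimal set, $\epsilon_j=2^{-j}$ and $m=\lceil16\ln T\rceil$. By Theorem 3.2, there is $F=L^{O(d+1)}N^{d+1}\log N$, with $F\ge1$, such that ADR with horizon $\tau_j=\lceil Fj4^j\rceil$ has regret at most $\epsilon_j\tau_j$ for all $j\ge1$. The policy works in phases $j=1,2,\dots$, as follows.

1. Run ADR for $\tau_j$ rounds. Let $\hat S$ be the set displayed in a uniformly random one of these rounds.
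2. Perform $m$ independent trials. In each trial, display $\hat S$ for $\tau_j$ rounds, and then run ADR for $\tau_j$ rounds on the sets other than $\hat S$. The trial is *won* if the first part gets more than $10\epsilon_j\tau_j$ clicks in excess of the second.
3. If more than half of the trials are won, commit to $\hat S$ until round $T$.

The expected gap of $\hat S$ is at most $\epsilon_j$, so $\mathbb P[\hat S\ne S^\star]\le\epsilon_j/\Delta$. Given that phase $j$ starts, its steps 1 and 2 have expected regret at most $m\tau_j(3\epsilon_j+\Delta)$.

In a trial, write the difference of the click counts as $X+X'$, where $X$ is the difference of the sums of conditional means. Then $X'$ is a sum of martingale differences with total variance at most $\tau_j/2$. By Chebyshev's inequality, $|X'|<2\epsilon_j\tau_j$ with probability at least $7/8$.

If $\hat S\ne S^\star$, then $X$ is at most the sum of the gaps in the second part of the trial, whose mean is at most $\epsilon_j\tau_j$. By Markov's inequality, $X>8\epsilon_j\tau_j$ with probability at most $1/8$. The trial is thus won with probability at most $1/4$.

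If $\hat S=S^\star$ and $\epsilon_j\le\Delta/16$, then $X\ge16\epsilon_j\tau_j$, and the trial is won with probability at least $7/8$.

In both cases, Hoeffding's inequality shows that the majority errs with probability at most $e^{-m/8}\le T^{-2}$. At most $T$ phases start, so wrong commitments contribute at most $1$ to the regret.

Let $j_0$ be the first phase with $\epsilon_j\le\Delta/16$, so that $2^{j_0}\le32/\Delta$. Each phase $j\ge j_0$ ends without commitment with probability at most $1/16+T^{-2}\le1/8$. The regret is therefore at most
$$
1+\sum_{j\ge1}8^{-\max\{j-j_0,0\}}\,m\tau_j(3\epsilon_j+\Delta)=O\Big(\frac{mFj_0}\Delta\Big).\qquad\square
$$
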